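# Limits of Two-Stage Pseudo Maximum Likelihood Estimation under Strong Dependence in Copula-based Regression Models for Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong an association between a non-terminal and a terminal event can be measured from $n$ subjects by the two-stage pseudo maximum likelihood estimator of Arachchige, Chen and Zhou (2023). We use the Clayton copula with proportional hazards marginals and let its parameter $\alpha_n$ grow with $n$. If the covariates act differently on the two events, the relative error of the estimator vanishes if and only if $\alpha_n=o(\sqrt n)$. Beyond this point the estimator saturates. Divided by $\sqrt n$, it converges in distribution to an explicit functional of the first-stage error, however large the true parameter is. The loss is caused by the staging: for discrete covariates, the one-stage maximum likelihood estimator is consistent for all $\alpha_n=o(n)$. That range is sharp up to a logarithm, since with a binary covariate the one-stage likelihood is unbounded when $\alpha_n\gg n\log n$. A concordance estimator reaches $\alpha_n=o(n^2)$, and no rank-based estimator can go further in general.

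## 1 Introduction

Patients in clinical studies are often followed for both relapse and death. Death ends the observation of relapse, whereas follow-up for death continues after a relapse. Such data are known as *semi-competing risks* (Fine et al., 2001). Let $T$ and $D$ be the times to the non-terminal and the terminal event. Their association is commonly described by a copula, and it can be strong: in the bone marrow transplant data analyzed by Arachchige et al. (2023), the fitted values of Kendall's $\tau$ are about 0.7 to 0.8.

Two-stage estimation of a copula parameter goes back to Shih and Louis (1995) and Genest et al. (1995), and Glidden (2000) treated the Clayton copula with Cox marginals. For semi-competing risks, Chen (2012) studied the one-stage maximum likelihood estimator (MLE) of all parameters. Arachchige et al. (2023) proposed a two-stage pseudo maximum likelihood estimator (PMLE). It fits the marginal of $D$ alone, freezes that fit, and then fits the marginal of $T$ together with the copula. They proved consistency and asymptotic normality for a fixed copula. In their simulations the PMLE of the copula parameter had a smaller bias than the MLE, and its advantage was largest at the strongest dependence.

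Theoretical comparisons of pseudo-likelihood with efficient estimation, such as Hoff et al. (2014) and Segers et al. (2014), concern asymptotic variances at a fixed copula. Omelka et al. (2021) gave conditions under which estimated regression residuals do not affect the pseudo-likelihood estimator to first order. Their simulations show a downward bias that grows with the dependence, but their theory also holds the copula fixed. We know of no result on how much dependence either the PMLE or the MLE can resolve at a given sample size.

In this article, we answer this question for the Clayton copula with proportional hazards marginals, and we find three thresholds. First, the PMLE resolves parameters up to order $\sqrt n$ and no further, and we derive its limit law beyond that point. Second, for discrete covariates, the MLE resolves parameters up to order $n$. Staging can therefore cost consistency, and the ordering seen in the simulations eventually reverses. Third, again for discrete covariates, the ranks of the data resolve parameters up to order $n^2$.

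Section 2 gives the model, the estimators and the theorems. Section 3 relates them to the published simulations, and Section 4 concludes. The proofs are in the Supplement.

## 2 Method

### 2.1 Copula-based model specification

Let $A$ be the censoring time and $Z\in\mathbb R^p$ the covariates. Put $C=D\wedge A$, $X=T\wedge C$, $\delta_D=1(D\le A)$, $\delta_T=1(T\le C)$ and $\Delta=\delta_T\delta_D$. We observe $n$ independent copies of $(X,C,\delta_T,\delta_D,Z)$. The marginal cumulative hazards are $\Lambda_j(t|z)=R_j(t)e^{\beta_j^\top z}$ for $j=T,D$, and
$$
P(T>t,D>d\mid Z)=\exp[-w\{\Lambda_T(t|Z),\Lambda_D(d|Z)\}],\qquad w(x,y)=\alpha^{-1}\log(e^{\alpha x}+e^{\alpha y}-1).
$$
This is the Clayton copula with parameter $\alpha>0$, for which $\tau=\alpha/(\alpha+2)$.

The true marginal parameters, marked by a superscript $0$, and the law of $(A,Z)$ are fixed. The true copula parameter is $\alpha_n\to\infty$. We assume the following.

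- **(A1)** $Z$ is bounded with a nonsingular covariance matrix, and $\beta_T^0,\beta_D^0$ are interior points of a known compact set $\mathcal B$.
- **(A2)** Given $Z$, the time $A$ is independent of $(T,D)$ and lies in $(0,\xi]$, where $\xi<\infty$. Uniformly in $Z$, it has a bounded density on $(0,\xi)$ and a mass at $\xi$ that is bounded away from zero.
- **(A3)** Each $R_j^0$ maps $[0,\infty)$ onto itself and has a continuous positive derivative.
- **(A4)** There is $t_0\in(0,\xi]$ such that, almost surely, $\Lambda_T^0(\cdot|Z)>\Lambda_D^0(\cdot|Z)$ on $(0,t_0]$, and the two functions agree only on a Lebesgue null subset of $[0,\xi]$.

Assumptions (A1)–(A3) are of the usual kind. Assumption (A4) says that the non-terminal event is the more likely one early in follow-up. The curves may cross later, so dependent censoring need not vanish as $\alpha_n$ grows. The marginals in the simulations of Arachchige et al. (2023) satisfy (A4).

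### 2.2 The estimation procedures

Write $\theta=(\alpha,\beta_T,R_T,\beta_D,R_D)$, $x=\Lambda_T(X|Z)$, $y=\Lambda_D(C|Z)$ and $w=w(x,y)$. Each $R_j$ is fitted as a step function with positive jumps $\mathrm dR_j$ at the observed event times of type $j$. The log-likelihood of Arachchige et al. (2023) becomes
$$
\ell(\theta)=\sum_{i=1}^n\{\delta_{T,i}\log \mathrm dR_T(X_i)+\delta_{D,i}\log \mathrm dR_D(C_i)+k_{\theta,i}\},
$$
where
$$
k_\theta=\delta_T\beta_T^\top Z+\delta_D\beta_D^\top Z+\Delta\log(1+\alpha)-w-\alpha\delta_T(w-x)-\alpha\delta_D(w-y).\tag{1}
$$
The MLE maximizes $\ell$ over $\alpha>0$, $\beta_j\in\mathcal B$ and all jump sizes. We denote its copula component by $\widetilde\alpha$.

The PMLE first sets $(\widehat\beta_D,\widehat R_D)$ equal to the Cox and Breslow estimators based on $(C,\delta_D,Z)$. It then maximizes $\ell$ over the remaining parameters, which gives $(\widehat\alpha,\widehat\beta_T,\widehat R_T)$. Our results hold for any choice of maximizers.

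As a benchmark we use the concordance estimator of Oakes (1982) and Fine et al. (2001), computed within covariate strata. A pair $(i,l)$ is *comparable* if $Z_i=Z_l$ and $T_i\wedge T_l<D_i\wedge D_l<A_i\wedge A_l$. Let $n_c$ and $n_d$ count the comparable pairs for which $(T_i-T_l)(D_i-D_l)$ is positive and negative, respectively. Both counts are observable, and we put $\check\alpha=n_c/n_d-1$.

### 2.3 Asymptotic properties under strong dependence

The law of the first-stage data does not depend on $\alpha_n$. By Andersen and Gill (1982), the process $\mathbb G_n=\sqrt n(\widehat\Lambda_D-\Lambda_D^0)$ converges weakly, in the uniform norm over $d\le\xi$ and $z$ in the support of $Z$, to
$$
\mathbb G(d,z)=e^{\beta_D^{0\top}z}\Big[W\{\sigma^2(d)\}+\zeta^\top\int_0^d\{z-\bar z(u)\}\,\mathrm dR_D^0(u)\Big].\tag{2}
$$
Here $W$ is a standard Brownian motion, and $\zeta$ is the independent normal limit of $\sqrt n(\widehat\beta_D-\beta_D^0)$. With $r(u)=1(C\ge u)e^{\beta_D^{0\top}Z}$, the other terms are $\sigma^2(d)=\int_0^d\mathrm dR_D^0(u)/\mathbb Er(u)$ and $\bar z(u)=\mathbb E\{Zr(u)\}/\mathbb Er(u)$.

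Put $Y_T=\Lambda_T^0(T|Z)$. Under perfect dependence, death would occur at the time $D^\circ=D^\circ(T,Z)$ that solves $\Lambda_D^0(D^\circ|Z)=Y_T$. Let $\Delta^\circ=1(T<D^\circ\le A)$ and $\pi=P(\Delta^\circ=1)>0$. The first-order changes that the second stage can make to the marginal of $T$ form the space
$$
\mathcal H=\{g(T)e^{\beta_T^{0\top}Z}+Y_T\,b^\top Z:\ \mathbb E\Delta^\circ|g(T)|<\infty,\ b\in\mathbb R^p\}.
$$
Let $L$ be standard logistic and independent of $(T,Z,A)$. Denote its density by $f$, and put $\rho(v)=-\log f(v)=2\log\{2\cosh(v/2)\}$. For $\lambda\in(0,\infty]$ and a continuous function $G$, define
$$
\Phi_\lambda(a;G)=\pi\log a-\inf_{h\in\mathcal H}\mathbb E\big[\Delta^\circ\rho\big(a\{L/\lambda+G(D^\circ,Z)-h\}\big)\big],\qquad a>0,\tag{3}
$$
with $L/\infty=0$. When $G=\mathbb G$, the path of $\mathbb G$ is held fixed inside the expectation.

**Theorem 1.** *Assume (A1)–(A4), $\beta_T^0\ne\beta_D^0$, and $\alpha_n/\sqrt n\to\lambda\in[0,\infty]$. The PMLE exists with probability tending to one.*

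*(i) If $\lambda=0$, then $\widehat\alpha/\alpha_n\to1$ in probability.*

*(ii) If $\lambda>0$, then almost surely $\Phi_\lambda(\cdot\,;\mathbb G)$ has a unique maximizer $a_\lambda$, and $0<a_\lambda<\lambda$. Moreover,*
$$
\widehat\alpha/\sqrt n\ \to\ a_\lambda\quad\text{in distribution},\qquad \widehat\beta_T-\beta_T^0=O_P(n^{-1/2}).
$$

Passing to subsequences shows that $\widehat\alpha/\alpha_n\to1$ in probability if and only if $\alpha_n=o(\sqrt n)$. All sequences $\alpha_n\gg\sqrt n$ give the same limit law for $\widehat\alpha/\sqrt n$. In that range the estimate reflects the first-stage error alone.

**Remark 1.** The mechanism is visible with two groups. Under perfect dependence, subjects from different groups who relapse at the same time $t$ die at different times. The Breslow estimator has different errors at those two times, and the single number $R_T(t)$ cannot absorb both. The second stage reads the remainder as scatter between $T$ and $D$.

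If $\beta_T^0=\beta_D^0$, then $D^\circ$ is a function of $T$, and $\mathbb G(D^\circ,Z)\in\mathcal H$. The same proof then gives $\widehat\alpha/\alpha_n\to1$ for every finite $\lambda$. The condition $\beta_T^0\ne\beta_D^0$ is therefore necessary.

**Theorem 2.** *Assume (A1)–(A4), and let $Z$ have finite support.*

*(i) If $\alpha_n=o(n)$, then the MLE exists with probability tending to one, and $\widetilde\alpha/\alpha_n\to1$ in probability.*

*(ii) Suppose that $(\beta_T^0-\beta_D^0)^\top Z$ takes values in an arithmetic progression, as it does for a binary covariate. If $\alpha_n/(n\log n)\to\infty$, then $\sup_\theta\ell(\theta)=\infty$ with probability tending to one.*

**Remark 2.** The unboundedness in (ii) does not come from perfectly concordant data. For $\alpha_n=o(n^2)$, the number of discordant comparable pairs is of order $n^2/\alpha_n$ and diverges (Section S4).

We call an estimator *rank-based* if it depends only on the covariates, the event indicators and the joint ordering of all the $X_i$ and $C_i$. The three estimators of $\alpha$ above are of this kind.

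**Theorem 3.** *Assume (A1)–(A4), and let $Z$ have finite support.*

*(i) If $\alpha_n=o(n^2)$, then $\check\alpha/\alpha_n-1=O_P(n^{-1/2}+\sqrt{\alpha_n}/n)$.*

*(ii) Suppose that the baseline hazards are constant and $\liminf\alpha_n/n^2>0$. Then there is $\eta>0$ such that no rank-based estimator has vanishing relative error under both $\alpha_n$ and $(1+\eta)\alpha_n$.*

## 3 Relation to published numerical studies

We report no new simulations. The strongest Clayton dependence studied by Arachchige et al. (2023, Web Table 5) is $\tau=0.8$, that is, $\alpha=8$. The last two columns below are their reported relative biases for $\alpha$.

| $n$ | $\alpha/\sqrt n$ | $\alpha/n$ | PMLE | MLE |
|---|---|---|---|---|
| 200 | 0.57 | 0.040 | 0.011 | 0.101 |
| 400 | 0.40 | 0.020 | 0.011 | 0.046 |
| 1000 | 0.25 | 0.008 | 0.006 | 0.019 |

All three settings have $\alpha<\sqrt n$, so the good performance of the PMLE is compatible with Theorem 1. The theorem shows that this performance cannot be extrapolated to arbitrarily strong dependence. The bias of the MLE is close to $2.4\,\alpha/n$ in each row. This agrees with the scale in Theorem 2, although we do not prove a bias expansion.

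## 4 Conclusions

At a fixed copula, freezing the marginal of the terminal event costs some efficiency. Under strong dependence it limits the estimate of the copula parameter to order $\sqrt n$, although $\widehat\beta_T$ keeps its usual rate. With discrete covariates, the one-stage MLE and the concordance estimator both remain consistent well beyond this limit, so either can serve as a check on a large two-stage estimate.

Our proofs cover only the Clayton copula with proportional hazards marginals. For the MLE, continuous covariates and the range between $n$ and $n\log n$ remain open. We also make no claim about confidence intervals. A formal expansion of (3) suggests a relative bias of order $\alpha_n^2/n$, which would affect Wald intervals once $\alpha_n$ is of order $n^{1/4}$, but we have not proved this.

## Supplement

### S1 Preliminary results

We write $\mathbb P_n$ for the empirical average, $P$ for the true expectation, and $\pi_n=\mathbb P_n\Delta$. Put $X_T=X$, $X_D=C$ and $\gamma=\beta_T^0-\beta_D^0$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one.

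**Elementary bounds.** For $x,y\ge0$,
$$
x\vee y\le w\le x+\alpha^{-1}\log\{1+e^{\alpha(y-x)}\},\tag{S.1}
$$
$$
\alpha|x-y|\le\alpha(2w-x-y)\le\rho\{\alpha(x-y)\}\le\alpha(2w-x-y)+4e^{-\alpha y},\tag{S.2}
$$
and the same holds with $x$ and $y$ exchanged. The last inequality uses $-\log(1-u)\le2u$ at $u=(e^{\alpha x}+e^{\alpha y})^{-1}\le1/2$.

Both partial derivatives of $w$ lie in $[0,1]$. Hence $k_\theta$ is Lipschitz in $(x,y)$ with constant $K(1+\alpha)$. It is nonincreasing in $x$ when $\delta_T=0$, and in $y$ when $\delta_D=0$.

**A coupling.** Put $Y_D=\Lambda_D^0(D|Z)$. We have
$$
P(Y_D>y\mid Y_T=x)=\{1+e^{-\alpha_nx}(e^{\alpha_ny}-1)\}^{-1-1/\alpha_n}.
$$
We can therefore keep $(T,Z,A)$ fixed in $n$, take an independent uniform variable $V$, and set
$$
\varepsilon_n:=\alpha_n(Y_D-Y_T)=\log\big(V^{-\alpha_n/(\alpha_n+1)}-1+e^{-\alpha_nY_T}\big).\tag{S.3}
$$
Then $\varepsilon_n\to L=\log(1/V-1)$. For $\alpha_n\ge1$ we also have $|\varepsilon_n|\le L^*:=-\log\{V(1-V)/2\}$, and $L^*$ has moments of all orders.

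Call $t\in(0,\xi)$ *regular* if $P[D^\circ(t,Z)\in\{t,A\}]=0$. By (A4) and Fubini's theorem, almost every $t$ is regular. Thus $D\to D^\circ$, and $(X,C,\delta_T,\delta_D)$ converges almost surely to the observation $(X^\circ,C^\circ,\delta_T^\circ,\delta_D^\circ)$ formed from $(T,D^\circ,A)$. In particular, $\pi_n\to\pi$ in probability.

Fix a nondegenerate compact interval $I_*\subset(0,t_0)$ on which $D^\circ(t,z)<\xi/2$ for all $z$ in the support. Considering the event $\{A=\xi,\ 0<\varepsilon_n<1\}$ shows that, for large $n$,
$$
P(\Delta=1\mid T=t,Z)\ge c\quad\text{and}\quad P(\Delta^\circ=1\mid T=t,Z)\ge c,\qquad t\in I_*.\tag{S.4}
$$

**Bins.** Let $s_n\to\infty$ be a scale with $s_n\le K\alpha_n$, and let $m=m_n$ satisfy $s_n\ll m\ll n$. Both are chosen in each proof. From now on we subtract $\Delta\log s_n$ from $k_\theta$ without renaming it. This does not affect maximizers.

Divide $(0,\xi]$ into $m$ equal bins $I_k$, closed on the right. Let $n_{jk}$ count the observed events of type $j$ in $I_k$, and write $R(I)$ for the increment of $R$ over $I$. For a nondecreasing $R_j$, let $u_j$ equal $R_j(I_k)/R_j^0(I_k)$ on $I_k$, and put $\bar R_j(t)=\int_0^tu_j\,\mathrm dR_j^0$. Let $\bar\theta$ be $\theta$ with each $R_j$ replaced by $\bar R_j$. Inside averages, $u_j$ means $u_j(X_j)$.

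For a function $v$ with value $v_k$ on $I_k$, put $\|v\|^2=m^{-1}\sum_kv_k^2$. For a fixed indicator $\chi\le\delta_j$,
$$
|(\mathbb P_n-P)\chi v(X_j)|\le O_P(\sqrt{m/n})\,\|v\|,\qquad P\chi v(X_j)^2\le K\|v\|^2,\tag{S.5}
$$
uniformly in $v$. The first bound is the Cauchy–Schwarz inequality applied to the bin frequencies. The second holds because $T$ and $D$ have bounded densities on $[0,\xi]$. Since $(\log^+u)^2\le u$, we also have $\|\log^+u_j\|^2\le KR_j(\xi)$.

Define
$$
H_j(R)=\mathbb P_n\delta_j\log\mathrm dR(X_j)-n^{-1}\sum_kn_{jk}\log\{R_j^0(I_k)/n_{jk}\}.
$$
The MLE maximizes $Q=H_T(R_T)+H_D(R_D)+\mathbb P_nk_\theta$. The second stage of the PMLE maximizes $Q_1=H_T(R_T)+\mathbb P_nk_\theta$.

**Lemma 1.** *(a) With high probability, for all step-function parameters $\theta$,*
$$
H_j(R_j)\le\mathbb P_n\delta_j\log u_j\le\mathbb P_n\delta_j\log^+u_j\le K\sqrt{R_j(\xi)},
$$
$$
\mathbb P_nk_\theta\le K+\pi_n\log\frac{1+\alpha}{s_n}-c\{R_T(\xi)+R_D(\xi)\}-\alpha\,\mathbb P_n\Delta|x-y|.
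$$

*(b) Suppose that $R_j$ is increasing and $K$-Lipschitz, with $R_j(0)=0$. There is an admissible step function $R_j'$ with $H_j(R_j')\ge\mathbb P_n\delta_j\log u_j$. Substituting it for $R_j$ lowers each $k_{\theta,i}$ by at most $K(1+\alpha)/m$.*

*Proof.* (a) The first line follows from the arithmetic–geometric mean inequality within each bin and from (S.5). The second follows from (S.1), (S.2) and $P(X=C=\xi)\ge c$.

(b) At the $r$-th event in $I_k$, let $R_j'$ equal the value of $R_j$ at the left end of $I_k$ plus $rR_j(I_k)/n_{jk}$. Each jump in $I_k$ is then at least $R_j(I_k)/n_{jk}$. Also $|R_j'-R_j|\le K/m$ at event times, and $R_j'\le R_j+K/m$ everywhere. The Lipschitz and monotonicity properties of $k_\theta$ finish the proof. ∎

Let $\Theta_n(M)$ be the set of $\theta$ with $\alpha/s_n\in[1/M,M]$, $\beta_j\in\mathcal B$ and $R_j(\xi)\le M$. Put
$$
\psi_\theta=\delta_T\log u_T+\delta_D\log u_D+k_\theta-k_{\theta^0},
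$$
where $\theta^0$ is the true parameter. Then $\psi_{\bar\theta}=\log(p_{\bar\theta}/p_{\theta^0})$, where $p_\theta$ is the density of one observation. The next lemma adapts the usual Hellinger argument for likelihood ratios (van de Geer, 1993; Wong and Shen, 1995).

**Lemma 2.** *Let $\chi=1-\delta_D$. If $s_n=\alpha_n$, then $\chi=1$ is also allowed. Uniformly over $\Theta_n(M)$,*
$$
\mathbb P_n\chi\psi_\theta\le2P\chi\,(e^{\psi_{\bar\theta}/2}-1)+o_P(1).
$$

*Proof.* Fix $\kappa>0$. Truncate each of the first three terms of $\psi_\theta$ below at $-\kappa$, and call the result $\psi_\theta^\kappa\ge\psi_\theta$. We first show that $(\mathbb P_n-P)\chi\psi_\theta^\kappa\to0$ uniformly in probability.

The two logarithmic terms are covered by (S.5). The last term satisfies $\chi|k_{\theta^0}|\le KL^*$ by (S.1). The function $k_\theta\vee(-\kappa)$ is uniformly bounded. It is also $Ks_n$-Lipschitz in $(\alpha,\beta_T,\beta_D,R_T(X),R_D(C))$.

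Under any probability measure, the monotone functions into $[0,1]$ have $L_1$ bracketing entropy at most $K/\epsilon$ at level $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The functions $k_\theta\vee(-\kappa)$ therefore have bracketing entropy $O(s_n)=o(n)$ at each fixed level. Hoeffding's inequality and a union bound give the uniform convergence.

The variables $X$ and $C$ have bounded densities on $(0,\xi)$, and $\bar R_j=R_j$ at the bin ends. Hence $P|k_\theta-k_{\bar\theta}|\le Ks_n/m\to0$. It follows that $\mathbb P_n\chi\psi_\theta\le P\chi\psi_{\bar\theta}^\kappa+o_P(1)$.

Let $\Gamma$ be $|k_{\theta^0}|$ plus the positive parts of the other three terms of $\psi_{\bar\theta}$. Then $P\chi\Gamma^2\le K$. If any truncation is active, then $\psi_{\bar\theta}^\kappa\le\Gamma-\kappa$. In all cases, therefore,
$$
\psi_{\bar\theta}^\kappa\le\max(\psi_{\bar\theta},-\kappa/2)+(\Gamma-\kappa/2)^+\le2(e^{\psi_{\bar\theta}/2}-1)+2e^{-\kappa/4}+(\Gamma-\kappa/2)^+.
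$$
Multiply by $\chi$, take expectations and let $\kappa\to\infty$. ∎

### S2 Proof of Theorem 1

Take $m=\lceil n^{3/4}\rceil$. If $\lambda=0$, put $s_n=\alpha_n$ and $N_G=L$. Otherwise, put $s_n=\sqrt n$ and $N_G=L/\lambda+G(D^\circ,Z)$. For a loss $q$ equal to $|\cdot|$ or $\rho(a\,\cdot)$, define
$$
\Omega(q,G)=\inf_{h\in\mathcal H}\mathbb E\Delta^\circ q(N_G-h),\qquad \omega(G)=\Omega(|\cdot|,G).
$$
Let $\Phi(a;G)=\pi\log a-\Omega\{\rho(a\,\cdot),G\}$. This agrees with (3) when $\lambda>0$.

**Lemma 3.** *Almost surely, $\omega(\mathbb G)>0$ and $\Phi(\cdot\,;\mathbb G)$ has a unique maximizer. The maximizer equals $1$ if $\lambda=0$, and lies in $(0,\lambda)$ otherwise.*

*Proof.* Write $h=e^{\beta_T^{0\top}Z}\{g(T)+R_T^0(T)b^\top Z\}$. By (S.4) and (A1), $\mathbb E\Delta^\circ|h|\ge c|b|$. Hence $\mathcal H$ is closed in $L_1(\Delta^\circ\mathrm dP)$. The infimum for $q=\rho(a\,\cdot)$ is also attained: minimizing over $g(t)$ separately for each $t$ leaves a continuous and coercive function of $b$.

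We claim that $\mathbb G(D^\circ,Z)\notin\mathcal H$ almost surely. Suppose that a path belongs to $\mathcal H$. Eliminating $g$ by means of (2) shows that, for almost every pair of covariate values $(z,z')$, the function
$$
t\mapsto e^{-\gamma^\top z}W[\sigma^2\{D^\circ(t,z)\}]-e^{-\gamma^\top z'}W[\sigma^2\{D^\circ(t,z')\}]
$$
is Lipschitz on $I_*$.

Fix a pair with $\gamma^\top z\ne\gamma^\top z'$. Then $D^\circ(t,z)\ne D^\circ(t,z')$, so on a short interval of $t$ the two arguments of $W$ have disjoint ranges. On that interval the function has the increments of a Brownian motion run on a strictly increasing clock. It is therefore almost surely of unbounded variation. Such pairs have positive probability because $\gamma\ne0$, and Fubini's theorem proves the claim.

For $\lambda=\infty$, the claim and the closedness of $\mathcal H$ give $\omega(\mathbb G)>0$. For $\lambda<\infty$, positivity follows from $\mathbb E|L+e|\ge\mathbb E|L|$ for every constant $e$.

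Since $\mathcal H$ is linear, $\Omega\{\rho(a\,\cdot),G\}=\inf_h\mathbb E\Delta^\circ\rho(aN_G-h)$. This is convex and Lipschitz in $a$, and it is at least $a\omega(G)$. So $\Phi(\cdot\,;\mathbb G)$ is strictly concave and tends to $-\infty$ at both $0$ and $\infty$. When $\lambda=0$, nonnegativity of the Kullback–Leibler divergence shows that $a=1$, $h=0$ is optimal.

Now let $0<\lambda<\infty$, and let $(a,h)$ be optimal. Put $e=a\{\mathbb G(D^\circ,Z)-h\}$ and $\vartheta(v)=v\rho'(v)=v\tanh(v/2)$. The first-order condition in $a$ is
$$
\mathbb E\Delta^\circ\vartheta(aL/\lambda+e)=\pi .
$$
The function $\vartheta$ is even and strictly increasing in $|v|$, and $f$ is symmetric and strictly unimodal. A nonzero shift therefore strictly increases $\mathbb E\vartheta(aL/\lambda)$; this is the one-dimensional form of Anderson's (1955) inequality. By the claim, $\Delta^\circ e\ne0$ with positive probability. Hence $\mathbb E\vartheta(aL/\lambda)<1$. Integration by parts gives $\mathbb E\vartheta(L)=1$, so $a<\lambda$. ∎

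In the rest of this section, $y=\widehat\Lambda_D(C|Z)=\Lambda_D^0(C|Z)+n^{-1/2}\mathbb G_n(C,Z)$. The averages in Lemma 4(b) and in Step 1 below are Lipschitz in $\mathbb G_n$ for the uniform norm, uniformly in $n$. For each $\epsilon>0$, there are finitely many continuous functions such that $\mathbb G_n$ lies within $\epsilon$ of one of them with probability eventually above $1-\epsilon$. It therefore suffices to prove those statements with a fixed continuous $G$ in place of $\mathbb G_n$.

**Lemma 4.** *Let $x=R(X)e^{\beta^\top Z}$, where $R$ ranges over nonnegative nondecreasing functions and $\beta$ over $\mathcal B$.*

*(a) With high probability, $\mathbb P_n\Delta|x-Y_T|\ge c|\beta-\beta_T^0|-K/m$ for all $(R,\beta)$.*

*(b) For each loss $q$ above, $\inf_{R,\beta}\mathbb P_n\Delta q\{s_n(x-y)\}\ge\Omega(q,\mathbb G_n)-o_P(1)$.*

*Proof.* On $\{\Delta=1\}$, both $Y_T$ and $y$ are bounded by a constant with high probability. Truncating $R$ at a large constant then reduces all residuals, so we may assume $R\le K$.

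By Chernoff's bound, with high probability every bin contains at most $Kn/m$ of the $T_i$. The function $R-R_T^0$ has total variation at most $K$. Replacing it on each bin by its value at the right end therefore changes $x$ by at most $K/m$ in $\mathbb P_n\Delta$-mean.

(a) Choose small disjoint neighbourhoods of $p+1$ affinely independent support points of $Z$. If $z_0,\dots,z_p$ are taken one from each, the numbers $b^\top z_l$ have range at least $c|b|$ for every $b$. For $u,d\ge0$ we have $|u-1|+|ue^d-1|\ge1-e^{-d}$. Hence
$$
\sum_{l=0}^p|r\,e^{(\beta-\beta_T^0)^\top z_l}-1|\ge c|\beta-\beta_T^0|\qquad\text{for all }r\ge0.
$$
By (S.4) and Chernoff's bound, with high probability every bin inside $I_*$ contains $cn/m$ disjoint such tuples of subjects with $\Delta=1$. Apply the display with $r=R/R_T^0$ at the right end of the bin, and sum over tuples and bins.

(b) Fix $G$. On $\{\Delta=1\}$, put
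$$
N_n=s_n(y-Y_T)=(s_n/\alpha_n)\varepsilon_n+s_nn^{-1/2}G(D,Z).
$$
Then $|N_n|\le KL^*$ and $N_n\to N_G$. Since $q(v)\ge c|v|$, part (a) lets us restrict $b=s_n(\beta-\beta_T^0)$ to a bounded set. The criterion is uniformly Lipschitz in $b$, so it suffices to treat one fixed $b$. With $g=s_n(R-R_T^0)$,
$$
s_n(x-y)=g(T)e^{\beta^\top Z}+Y_Tb^\top Z-N_n+O(1/s_n).
$$
At a cost of $Ks_n/m\to0$, we may take $g$ constant on bins. We now allow its values to be arbitrary. For $t\in I_k$ and $g\in\mathbb R$, put
$$
F_n(t,g)=(m/\xi)\,\mathbb P_n\big[1(T\in I_k)\Delta\,q(ge^{\beta^\top Z}+Y_Tb^\top Z-N_n)\big],
$$
$$
F(t,g)=f_T(t)\,\mathbb E\big[\Delta^\circ q(ge^{\beta_T^{0\top}Z}+Y_Tb^\top Z-N_G)\mid T=t\big],
$$
where $f_T$ is the density of $T$.

At a regular $t$, the mean of $F_n(t,g)$ tends to $F(t,g)$ by dominated convergence, and its variance is $O(m/n)$. Both functions are nonnegative and convex in $g$, and $F(t,\cdot)$ is either coercive or identically zero. Hence $\inf_gF_n(t,g)\to\inf_gF(t,g)$ in probability. Applying bounded convergence to $(\inf_gF-\inf_gF_n)^+$ gives
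$$
\int_0^\xi\inf_gF_n\,\mathrm dt\ \ge\ \int_0^\xi\inf_gF\,\mathrm dt-o_P(1)\ \ge\ \Omega(q,G)-o_P(1).\qquad∎
$$

**Step 1: a lower bound.** Put
$$
k^\circ=\delta_T^\circ\beta_T^{0\top}Z+\delta_D^\circ\beta_D^{0\top}Z-\max\{\Lambda_T^0(X^\circ|Z),\Lambda_D^0(C^\circ|Z)\}.
$$
Fix $a>0$ and $h\in\mathcal H$ with $g\in C^1[0,\xi]$ and $g(0)=0$. Such $h$ are dense in $\mathcal H$. Take $\alpha=as_n$, $\beta_T=\beta_T^0+b/s_n$ and $R_T=R_T^0+g/s_n$. Then $u_T\to1$ uniformly.

For a subject with $\Delta=1$, we have $\alpha(x-y)\to a(h-N_G)$, and (S.2) applies. For a subject with only $T$ observed, $\alpha(y-x)\le KL^*$ and $y-x$ has a strictly negative limit. By (S.1), the penalty $\alpha(w-x)$ is then dominated and tends to zero. The case with only $D$ observed is symmetric. Lemma 1(b) now gives
$$
\sup Q_1\ge\mathbb Ek^\circ+\pi\log a-\mathbb E\Delta^\circ\rho\{a(N_G-h)\}\big|_{G=\mathbb G_n}-o_P(1).\tag{S.6}
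$$

**Step 2: existence and rates.** Write $a=\alpha/s_n$. By Lemmas 1(a) and 4(b), uniformly over all second-stage parameters,
$$
Q_1\le K+\pi_n\log(a+1/s_n)-cR_T(\xi)-a\{\omega(\mathbb G_n)-o_P(1)\}.
$$
Here $\omega(\mathbb G_n)$ converges in distribution to $\omega(\mathbb G)>0$. Compare this bound with (S.6). For each $\epsilon>0$ there is $M$ such that, with probability eventually above $1-\epsilon$, the maximization can be restricted to $\Theta_n(M)$. On that set $Q_1$ is continuous and tends to $-\infty$ when a jump tends to zero. A maximizer $\widehat\theta$ therefore exists, and $\widehat a=\widehat\alpha/s_n$ is tight in $(0,\infty)$.

Lemma 1(a) also shows that $\mathbb P_n\Delta|x-y|=O_P(1/s_n)$ at $\widehat\theta$. Hence $\mathbb P_n\Delta|x-Y_T|=O_P(1/s_n)$. By Lemma 4(a),
$$
\widehat\beta_T-\beta_T^0=O_P(1/s_n),\qquad\mathbb P_n\Delta|\widehat R_T(T)-R_T^0(T)|=o_P(1).\tag{S.7}
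$$

**Step 3: an upper bound.** We have $Q_1(\widehat\theta)\le\mathbb P_n(\delta_T\log u_T+k_{\widehat\theta})$. We split this average according to $\delta_D$.

For $\delta_D=0$, Lemma 2 and the inequality $2(e^{v/2}-1)\le e^v-1$ give, at $\theta=\widehat\theta$,
$$
\mathbb P_n(1-\delta_D)\psi_\theta\le P_{\bar\theta}(\delta_D=0)-P(\delta_D=0)+o_P(1)=o_P(1).
$$
The last equality holds because these probabilities depend only on the marginal of $D$, which is estimated consistently. As in Step 1, $\mathbb P_n(1-\delta_D)k_{\theta^0}\to\mathbb E(1-\delta_D^\circ)k^\circ$.

For $\delta_D=1$, the bounds (S.1) and (S.2) give
$$
k_\theta\le\delta_T\beta_T^\top Z+\beta_D^\top Z-y+\Delta\Big[\log\frac{1+\alpha}{s_n}-\rho\{\alpha(x-y)\}+4e^{-\alpha y}\Big].
$$
At $\widehat\theta$, the first three terms contribute $\mathbb E\delta_D^\circ k^\circ+o_P(1)$, because the maximum in $k^\circ$ equals $Y_T$ when $\delta_D^\circ=1$. The bracket contributes at most $\Phi(\widehat a;\mathbb G_n)+o_P(1)$ by Lemma 4(b). That lemma holds uniformly for $a$ in compact subsets of $(0,\infty)$, since both sides are monotone in $a$ and the right side is Lipschitz.

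It remains to show that $\mathbb P_n\Delta\log u_T\le o_P(1)$. Let $\varphi$ be the subdensity of $T$ on $\{\Delta^\circ=1\}$ with respect to $\mathrm dR_T^0$. It is bounded and continuous at regular points. The corresponding subdensity on $\{\Delta=1\}$ converges to it boundedly almost everywhere.

Given $\epsilon\in(0,1)$, lower Riemann sums provide a step function $0\le\varphi_\epsilon\le\varphi$ within $\epsilon$ of $\varphi$ in $L_2$. We can choose it so that $\varphi$ is bounded away from zero on a neighbourhood of its support. By (S.7) and monotonicity, $\bar R_T\to R_T^0$ in probability at the ends of its steps. So $\int\varphi_\epsilon(u_T-1)\,\mathrm dR_T^0=o_P(1)$. Applying (S.5) to $\log(u_T\vee\epsilon)$ gives
$$
\mathbb P_n\Delta\log u_T\le\int\varphi_\epsilon(u_T-1+\epsilon)\,\mathrm dR_T^0+\int(\varphi-\varphi_\epsilon)\log^+u_T\,\mathrm dR_T^0+o_P(1)\le K\epsilon+o_P(1)
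$$
on $\Theta_n(M)$. Since $\epsilon$ is arbitrary, we obtain
$$
Q_1(\widehat\theta)\le\mathbb Ek^\circ+\Phi(\widehat a;\mathbb G_n)+o_P(1).\tag{S.8}
$$

**Step 4: the limit.** Let $(a^*,\mathbb G)$ be any weak limit point of $(\widehat a,\mathbb G_n)$. The function $\Phi$ is jointly continuous. Comparing (S.8) with (S.6) over a countable dense set of pairs $(a,h)$ gives $\Phi(a^*;\mathbb G)\ge\sup_a\Phi(a;\mathbb G)$ almost surely. Lemma 3 identifies $a^*$, and (S.7) gives the rate for $\widehat\beta_T$. ∎

### S3 Proof of Theorem 2

#### S3.1 Proof of part (i)

Take $s_n=\alpha_n$ and $m=\lceil\sqrt{n\alpha_n}\rceil$, and write $a=\alpha/\alpha_n$. Applying Lemma 1(b) at the true parameter gives
$$
\sup Q\ge\mathbb P_nk_{\theta^0}-o(1)\ge-K\quad\text{with high probability}.\tag{S.9}
$$

**Step 1: large values of $a$ are excluded.** For each covariate value $z$, let $O_z$ be the open set of values $\Lambda_T^0(t|z)$ with $t<D^\circ(t,z)<\xi$. Choose finite unions of compact intervals $F_z\subset O_z$ such that $P(\Delta^\circ=1,\,Y_T\in F_Z)>3\pi/4$.

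For an integer $l$ with $l/\alpha_n\in F_z$, consider the subjects with $Z=z$ and $A=\xi$ for whom $(\alpha_nY_T,\alpha_nY_D)$ lies in one of the squares
$$
(l-1,l]\times(l+1,l+2],\qquad(l+1,l+2]\times(l-1,l].
$$
For large $n$ these subjects have $\Delta=1$. By (S.3), the expected count in each square is at least $2cn/\alpha_n\to\infty$. Call $(z,l)$ *good* if both counts are at least $cn/\alpha_n$. By Chebyshev's inequality, only $o_P(\alpha_n)$ pairs $(z,l)$ fail to be good.

Let $I_j^{z,l}=\{t:l<\alpha_n\Lambda_j^0(t|z)\le l+1\}$. If subject $i$ is in the first square and $i'$ is in the second, then for every $\theta$,
$$
|x_i-y_i|+|x_{i'}-y_{i'}|\ge(x_{i'}-x_i)+(y_i-y_{i'})\ge c\{R_T(I_T^{z,l})+R_D(I_D^{z,l})\}.
$$
Let $\mathcal G_j$ be the union of the bins that lie inside some good $I_j^{z,l}$ and have $n_{jk}\le Kn/m$, for a large constant $K$. The squares are disjoint, so summing over matched subjects gives
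$$
\alpha_n\mathbb P_n\Delta|x-y|\ge c\sum_j\mathbb P_n\delta_j1(X_j\in\mathcal G_j)\,u_j.\tag{S.10}
$$

Among the bins that meet some $I_j^{z,l}$, a bin is left out only if it meets a bad interval, contains an endpoint, or holds more than $Kn/m$ events. There are $o_P(m)$ such bins, and by (S.5) they hold $o_P(n)$ events. Thus $\pi_j:=\mathbb P_n\delta_j1(X_j\in\mathcal G_j)\ge2\pi/3$ with high probability.

Insert (S.10) in Lemma 1(a), and use $\log u-cau\le K-\log a$ on $\mathcal G_j$. For $a\ge1$ this yields
$$
Q\le K+(\pi_n-\pi_T-\pi_D)\log a-c\sum_jR_j(\xi)\le K-\frac\pi4\log a-c\sum_jR_j(\xi).
$$
For $a\le1$, Lemma 1(a) gives $Q\le K+\pi_n\log(a+1/\alpha_n)-c\sum_jR_j(\xi)$. By (S.9), with high probability the maximization can be restricted to some $\Theta_n(M)$, where the maximum is attained.

At the MLE, (S.9) gives $\mathbb P_n\psi_\theta\ge-o(1)$. Lemma 2 with $\chi=1$ then shows that $\int(\sqrt{p_{\bar\theta}}-\sqrt{p_{\theta^0}})^2=o_P(1)$.

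**Step 2: closeness of densities determines $a$.** Consider a deterministic sequence $\theta\in\Theta_n(M)$ with absolutely continuous baselines, such that $\|p_\theta-p_{\theta^0}\|_1\to0$ and $\alpha/\alpha_n\to a$. It suffices to show that $a=1$.

Fix $z$. By (A2), the densities of $D$ given $z$ converge in $L_1(0,\xi)$. Hence $\Lambda_D(\cdot|z)\to\Lambda_D^0(\cdot|z)$ uniformly, and the hazard ratio $u=\mathrm d\Lambda_D/\mathrm d\Lambda_D^0$ tends to $1$ in $L_1(0,\xi)$.

On $\{\Delta=1,Z=z\}$, use the coordinates $t$ and $v=\alpha_n\{\Lambda_D^0(d|z)-\Lambda_T^0(t|z)\}$. For each $r$, the true density is eventually bounded below on $I_*\times[-r,r]$. By Fubini's theorem, there are a subsequence and a point $t\in I_*$ at which both $p_\theta/p_{\theta^0}$ and $u$ tend to $1$ locally in $L_1(\mathrm dv)$.

At this $t$, we have $\alpha(y-x)=av+\mu_n+o(1)$ locally uniformly in $v$, for some numbers $\mu_n$. Moreover, $y$ stays away from zero and $w$ varies by $o(1)$. By (1) and (S.2), there are constants $c_n$ such that
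$$
c_nf(av+\mu_n)/f(v)\to1\quad\text{locally in measure}.
$$
If $|\mu_n|\to\infty$ along a subsequence, then $f$ would be an exponential function, which it is not. So $f(v)=cf(av+\mu)$ for some $c$ and $\mu$ and all $v$. Comparing the tails gives $a=1$. ∎

#### S3.2 Proof of part (ii)

We construct baselines that fit every subject exactly and have few zero jumps. Suppose that $\gamma^\top Z\in\gamma_0+\nu\mathbb Z$ with $\nu>0$. Let $J_i$ be the closed interval between $\log Y_{T,i}-\beta_T^{0\top}Z_i$ and $\log Y_{D,i}-\beta_T^{0\top}Z_i$. Its length is at most $|\varepsilon_{n,i}|/\{\alpha_n(Y_{T,i}\wedge Y_{D,i})\}$.

With high probability all the $Y_{j,i}$ exceed $n^{-2}$. By (S.3) and the exchangeability of $(Y_T,Y_D)$, we have $\mathbb E\{|\varepsilon_n|Y_j^{-1}1(Y_j>n^{-2})\}\le K\log n$. Hence
$$
\sum_i|J_i|=O_P(n\log n/\alpha_n)=o_P(1).
$$

Let $\mathcal U=\bigcup_i(J_i+\nu\mathbb Z)$. Define $\Psi(s)=c_n\int_0^s1(u\notin\mathcal U)\,\mathrm du$, with $c_n$ chosen so that $\Psi(s+\nu)=\Psi(s)+\nu$. Set
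$$
R_T^*=\exp\Psi(\log R_T^0),\qquad R_D^*=\exp\{\gamma_0+\Psi(\log R_D^0-\gamma_0)\}.
$$
The map $\Psi$ is constant on each $J_i$ and commutes with shifts by $\gamma^\top Z_i-\gamma_0$. Therefore, for every subject,
$$
R_T^*(T_i)e^{\beta_T^{0\top}Z_i}=R_D^*(D_i)e^{\beta_D^{0\top}Z_i}=:e_i.
$$

Let $n_0$ count the gaps between consecutive observed event times of the same type over which the corresponding $R_j^*$ does not increase. Measure the gaps on the scale $\log R_j^0$, on which the event times have bounded densities. Fix $r,\epsilon>0$ and distinguish three kinds of gap.

- The expected number that start below $-r$ is at most $Kne^{-r}$.
- The expected number shorter than $\epsilon/n$ is at most $K\epsilon n$.
- The other gaps counted by $n_0$ lie, up to a fixed shift, in the intersection of $\mathcal U$ with a bounded interval. That set has measure $o_P(1)$, so there are $o_P(n)$ of them.

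Since $r$ and $\epsilon$ are arbitrary, $n_0=o_P(n)$.

Now fix the sample and take $\beta_j=\beta_j^0$. At each observed event time, let $R_j$ jump by $1/\alpha$ plus the increment of $R_j^*$ since the previous event time, or since time zero for the first. As $\alpha\to\infty$, both $x_i$ and $y_i$ are at most $e_i+O(1/\alpha)$. Each is at least $e_i$ when its event is observed. By (S.1), the last two terms of (1) stay bounded. Thus
$$
\ell(\theta)=(n\pi_n-n_0)\log\alpha+O(1).
$$
The coefficient of $\log\alpha$ is positive with high probability. ∎

### S4 Proof of Theorem 3

(i) Let $S$ be the joint survival function within a stratum. The componentwise minima of a pair have subdensity $2S\,\partial_t\partial_dS$ on the concordant event and $2\,\partial_tS\,\partial_dS$ on the discordant event. The ratio is $1+\alpha_n$, which is the identity behind the estimator of Oakes (1982). Comparability depends on the event times only through these minima, so $\mathbb En_c=(1+\alpha_n)\mathbb En_d$. By (S.4), $\mathbb En_c$ is of order $n^2$.

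By (S.3), a discordant pair satisfies $|Y_{T,1}-Y_{T,2}|\le(L_1^*+L_2^*)/\alpha_n$. Given subject 1, this has probability at most $KL_1^*/\alpha_n$. The variance formula for $U$-statistics now gives
$$
\operatorname{Var}(n_d)\le K(n^2/\alpha_n+n^3/\alpha_n^2),\qquad\operatorname{Var}(n_c)\le Kn^3.
$$
Chebyshev's inequality proves the claim.

(ii) Generate $D_i$ under $\alpha_n$ and $D_i'$ under $(1+\eta)\alpha_n$ from the same $(T_i,Z_i,A_i,V_i)$. With high probability, $Y_{T,i}\ge n^{-3/2}$ and $V_i\in[n^{-2},1-n^{-2}]$ for all $i$. On this event, (S.3) gives $\varepsilon_{n,i}=L_i+o(1)$ uniformly in $i$, for both parameter values. Hence $|D_i-D_i'|\le r_i:=K\eta L_i^*/\alpha_n$.

The two samples can have different rank data only if some $D_i$ lies within $2r_i$ of one of the following.

- A time $T_l$ or $D_l$ with $l\ne i$, or a time $A_l<\xi$. By independence and bounded densities, each such event has probability at most $K\eta/\alpha_n$.
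- The time $\xi$ or $T_i$. Given $(Z_i,V_i)$, either event confines $Y_{T,i}$ to an interval of length $KL_i^*/\alpha_n$. For $T_i$, this uses that $D^\circ/T$ is constant within each stratum and, by (A4), exceeds one.

The rank data therefore differ with probability at most $K\eta n^2/\alpha_n+o(1)$. For small $\eta$ this is eventually below $1/2$. A rank-based estimator then takes the same value on both samples with probability at least $1/2$, so its relative error cannot vanish under both parameters. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Arachchige, S. J., Chen, X. and Zhou, Q. M. (2023). Two-stage pseudo maximum likelihood estimation of semiparametric copula-based regression models for semi-competing risks data. arXiv:2312.14013.

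Chen, Y.-H. (2012). Maximum likelihood analysis of semicompeting risks data with semiparametric regression models. *Lifetime Data Anal.* 18, 36–57.

Fine, J. P., Jiang, H. and Chappell, R. (2001). On semi-competing risks data. *Biometrika* 88, 907–919.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* 82, 543–552.

Glidden, D. V. (2000). A two-stage estimator of the dependence parameter for the Clayton–Oakes model. *Lifetime Data Anal.* 6, 141–156.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.

Oakes, D. (1982). A model for association in bivariate survival data. *J. R. Stat. Soc. B* 44, 414–422.

Omelka, M., Hudecová, Š. and Neumeyer, N. (2021). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. *Scand. J. Stat.* 48; arXiv:1903.04221.

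Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.* 42, 1911–1940.

Shih, J. H. and Louis, T. A. (1995). Inferences on the association parameter in copula models for bivariate survival data. *Biometrics* 51, 1384–1399.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21, 14–44.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.
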